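\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CP}{C_{\boldsymbol{P}}}
\newcommand{\bn}{\boldsymbol{n}}

\begin{document}
\title{A Short Proof of Logarithmic Regret in Decentralized Multiuser Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the algorithms DLOE and DLC of Tekin and Liu, by which decentralized users learn to share resources of unknown quality. We give one short proof that both have logarithmic regret, for i.i.d. and for Markovian rewards, with computation, switching and communication costs included. The proof holds at every horizon and uses four elementary lemmas. It quotes no large deviation bound for Markov chains. We also show by example that the original statements need correction. In particular, the exploration term lacks a constant factor, and the Markovian condition on the exploration constant allows almost linear regret. Our results imply all four original regret bounds in their corrected form.
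\end{abstract}

\begin{IEEEkeywords}
Multi-armed bandits, decentralized learning, resource sharing, Markovian rewards, regret
\end{IEEEkeywords}

\section{Introduction}

In this paper, we study users who repeatedly choose among resources whose rewards are random and depend on how many users share them. Tekin and Liu \cite{TL} proposed two algorithms for this problem. DLOE applies when all users value a resource equally, cannot communicate, and observe the load on the resource they choose. DLC applies when rewards are user-specific and communication is possible at a cost. The main result of \cite{TL}, stated there as Theorems 1--4, is that both algorithms have logarithmic regret in both the i.i.d. and the Markovian model.

The original analysis has twenty lemmas and refers to another paper for its central Markovian estimate. Our contribution is a short, self-contained proof for the same algorithms. It rests on three observations.

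First, the users' actions within a block do not depend on the rewards collected in that block. One exponential moment therefore controls all the samples behind an estimate, however they are scattered in time. A suitable weight on the states carries it from one block to the next.

Second, a slot in which the users stay in an optimal allocation pays exactly what that static allocation pays on the same sample path. Lost rewards and switching costs are then bounded by a single count of the other slots.

Third, the total time spent settling into the optimal allocation satisfies one linear inequality.

The theorems cannot be proved exactly as printed in \cite{TL}, because there are counterexamples. We make three corrections.
\begin{enumerate}
\item The bound $N'L\log t$ on the exploration time becomes $N'(cL\log t+1)$, where $c$ is the growth ratio of the exploration blocks.
\item In the Markovian model, \cite{TL} asks the exploration constant $L$ to exceed the maximum of a gap term and a mixing term. We ask it to exceed a product of two such terms. The i.i.d. condition is unchanged.
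\item An additive constant depends on the block parameters $a$ and $b$. For $a=2$, $b=4$, the values used in the Markovian theorems of \cite{TL}, the original constants already cover it.
\end{enumerate}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:form} sets up the model. Sections \ref{sec:dloe} and \ref{sec:dlc} complete the proofs for DLOE and DLC. The counterexamples are in Section \ref{sec:ex}. Section \ref{sec:diss} recovers the explicit bounds of \cite{TL}, and Section \ref{sec:conc} concludes.

\section{Related work}\label{sec:related}

Both algorithms alternate exploration and exploitation on a deterministic schedule. This design is studied for i.i.d. rewards in \cite{VLZ}, and for restless Markovian rewards, with geometrically growing blocks, in \cite{LLZ}. Settling by random re-selection is used in \cite{AMTS} for users who must avoid one another. The multi-player literature is surveyed in \cite{BP}.

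The closest proofs are those of \cite{TL} and \cite{LLZ}. They split the samples into contiguous segments, apply Lezaud's inequality \cite{Lezaud} to each segment, and take a union bound. This needs the segments to be few. In DLOE, however, users who disagree may keep moving throughout a block, and the samples they collect still enter their estimates. Our argument does not count segments. The product form of the condition on $L$ already appears in \cite{LLZ}. A recent single-user analysis \cite{HBAV} relates regret to the number of suboptimal plays when switches are rare. Our pathwise comparison needs no such condition, since here the users do not influence the states.

Another line of work concerns Hoeffding inequalities for Markov chains. A martingale proof is applied to rested bandits in \cite{Moulos}. Deterministic time-dependent observables are treated in \cite{Rao} and, with the sharp constant, in \cite{FJS}. A short proof of the sharp bound is given in \cite{Kachaiev}. Bounding an exponential moment by one-step operator norms is standard \cite{Lezaud,FJS,Kachaiev}, and we do not claim Lemma \ref{lem:contract} as a new inequality. Its proof adapts to discrete time an idea of Guillin, L\'eonard, Wu and Yao \cite{GLWY}, who control total variation through the Poincar\'e inequality; see also \cite{WW}. What we add is the passage across adaptively chosen blocks in Lemma \ref{lem:bad}, the regret accounting, and the counterexamples.

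\section{Problem formulation and preliminaries}\label{sec:form}

There are $M$ users and $K\ge2$ resources, and time is $t=1,2,\ldots$. Resource $k$ has a state $s^k_t$. The state processes are independent of one another and of the users' private coin tosses, and are not affected by the users' actions. In the \emph{i.i.d. model} the states of each resource are i.i.d. In the \emph{Markovian model} they form an irreducible aperiodic chain on a finite set $S^k$, with transition matrix $P^k$, stationary distribution $\pi^k$ and arbitrary initial distribution. Let $\F_t$ be generated by all states up to time $t$ together with all coin tosses, past and future.

Write $P'$ for the adjoint of $P$ on $l_2(\pi)$, and let $\upsilon^k$ be one minus the second largest eigenvalue of $(P^k)'P^k$. As in \cite{TL}, this matrix is assumed irreducible, so $\upsilon^k>0$. Put $\upsilon_{\min}=\min_k\upsilon^k$, $S_{\max}=\max_k|S^k|$ and $\pi_{\min}=\min_{k,x}\pi^k_x$.

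The following lemma takes the place of a large deviation bound. Norms and inner products are those of $l_2(\pi)$, and functions act as operators by multiplication.

\begin{lemma}\label{lem:contract}
Let $P=P^k$, $\pi=\pi^k$ and $0<\upsilon\le\upsilon^k$. Let $r:S^k\to[0,1]$ have mean $\mu$ under $\pi$. For $\theta\in\mathbb R$ put $\phi=\theta(r-\mu)-\theta^2/(2\upsilon)$. Then $\|e^{\phi}P\|\le1$.
\end{lemma}
\begin{IEEEproof}
Take $g$ with $\|g\|=1$, and let $\sigma=(1-\langle g,1\rangle^2)^{1/2}$. The self-adjoint operator $PP'$ fixes constants and has the same eigenvalues as $P'P$, so $\|P'g\|^2\le1-\upsilon\sigma^2$. Since $g^2-1$ has mean zero, the Cauchy--Schwarz inequality gives
\[
|\langle r-\mu,g^2\rangle|=|\langle r-\tfrac12,g^2-1\rangle|\le\tfrac12\|g-1\|\,\|g+1\|=\sigma .
\]
Using $e^{-2\phi}\ge1-2\phi$ and completing the square,
\[
\|e^{-\phi}g\|^2\ge1-2|\theta|\sigma+\theta^2/\upsilon\ge1-\upsilon\sigma^2\ge\|P'g\|^2 .
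\]
Hence $\|P'e^{\phi}\|\le1$. Now take adjoints.
\end{IEEEproof}

\subsection{The two reward settings}

The \emph{load} of a resource is the number of users on it. If user $i$ is on resource $k$ at time $t$ and the load is $n$, it receives $r^i_k(s^k_t,n)\in(0,1]$. Let $\mu^i_{k,n}$ be the stationary mean of this reward. The \emph{value} of an allocation of users to resources is the sum of the users' means. Let $v^*$ be the largest value, let $\Delta_{\min}>0$ be the gap to the next distinct value, and put $\epsilon=\Delta_{\min}/(2M)$.

With \emph{user-independent rewards}, $r^i_k$ does not depend on $i$, so an allocation is described by its load vector. The users cannot communicate, but each observes the load on its own resource. As in \cite{TL}, the optimal load vector $\bn^*$ is assumed unique. With \emph{user-specific rewards}, the users can communicate, and there may be several optimal allocations.

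\subsection{Regret and the exploration constant}

The regret $R(T)$ is $Tv^*$, minus the expected total reward up to time $T$, plus the expected costs. A user pays $C_{cmp}$ for each computation of an allocation, $C_{swc}$ for each change of resource, and $C_{com}$ for each communication. Setting these to zero gives the regret without costs.

Throughout the proofs we assume that the exploration constant satisfies
\begin{equation}\label{eq:L}
L\ge\frac1{\epsilon^2}\quad\text{(i.i.d.)},\qquad
L\ge\frac{4+2\log_2S_{\max}}{\upsilon_{\min}\,\epsilon^2}\quad\text{(Markovian)}.
\end{equation}
In the i.i.d. model put $\kappa=1$ and $\CP=0$. In the Markovian model put
\[
\kappa=\pi_{\min}^{-1/2},\qquad
\CP=\max_k\sum_{j\ge0}\max_x\big\|(P^k)^j(x,\cdot)-\pi^k\big\|_{TV}.
\]
The sum is finite because the chains converge geometrically. The definition of $\CP$ gives the following fact, by conditioning on $\F_u$ in the Markovian model and on $\F_{u-1}$ in the i.i.d. model.

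\emph{Holding bound.} Suppose an $\F_{u-1}$-measurable allocation is held for $m$ slots from time $u$, where $u$ and $m$ are deterministic. Then its expected total reward is within $M\CP$ of $m$ times its expected value.

\section{The algorithm for user-independent rewards}\label{sec:dloe}

\subsection{Definition of DLOE}

Fix integers $a,b,c\ge2$, and a list of $N'$ allocations in which every user meets every resource-load pair $(k,n)$. Time is divided into blocks. The $j$th \emph{exploration block} holds each listed allocation for $c^{j-1}$ slots. The $l$th \emph{exploitation block} has length $\ell_l=ab^{l-1}$, and we denote its first slot by $t_l$.

Let $N_O(t)$ be the sum of $c^{j-1}$ over the exploration blocks completed before $t$. The first block explores. A later block, starting at time $t$, exploits if $N_O(t)\ge L\log t$ and explores otherwise. The schedule is thus deterministic and common to all users.

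User $i$ keeps the sample mean $\hat\mu^i_{k,n}$ of all rewards it has received from $(k,n)$, in blocks of either kind. At time $t_l$ it computes a load vector $\hat\bn^i$ maximizing $\sum_kn_k\hat\mu^i_{k,n_k}$. In each slot of the block, it keeps its previous resource $k$ if the load it saw in the previous slot was at most $\hat n^i_k$. Otherwise it draws a resource at random, choosing $k'$ with probability $\hat n^i_{k'}/M$.\footnote{The description in \cite{TL} divides by the number of occupied resources, which does not in general give a probability distribution. The divisor $M$ is the one used in its formula for $O_B$.}

Within a block, the users react only to loads and coins. Therefore
\begin{equation}\label{eq:meas}
\text{all actions in a block starting at time $u$ are $\F_{u-1}$-measurable.}
\end{equation}

\subsection{Analysis of the regret of DLOE}

We begin with the schedule. Fix $T\ge3$. A \emph{stretch} is a maximal run of consecutive exploitation blocks. Let $T_O$ be the number of exploration slots up to $T$. Let $I$ and $J$ be the numbers of exploitation blocks and of stretches begun by $T$.

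\begin{lemma}\label{lem:sched}
The schedule has the following properties.
\begin{enumerate}
\item[(i)] $T_O\le N'(cL\log T+1)$, \ $I\le1+\log_b(1+(b-1)T/a)$, \ and $J\le2+\log_2\log T$.
\item[(ii)] At most $2\log_2t_l$ blocks precede time $t_l$.
\item[(iii)] $\sum_lt_l^{-2}\le1/4$ and $\sum_l\ell_lt_l^{-2}\le(a+b)/t_1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Since $N'\ge2$ and $\ell_l\ge2$, we have $t_l\ge2l+1$.

(i) An exploration block begun by $T$ starts with $N_O\le L\log T$ and changes $N_O$ to $cN_O+1$. This bounds $T_O$. The bound on $I$ is a restatement of $\ell_1+\dots+\ell_{I-1}\le T$. In the first stretch $N_O\ge L$, and $N_O$ at least doubles from each stretch to the next. If $J\ge2$, stretch $J-1$ is followed by exploration before time $T$, so $2^{J-2}L\le L\log T$.

(ii) The first $q$ blocks of either kind fill at least $2^q-1$ slots. If they precede $t_l$, then $2^q\le t_l$.

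(iii) We have $t_l^{-2}\le1/(4l(l+1))$. For $l\ge2$ we also have $\ell_l=b\ell_{l-1}\le b(t_l-t_{l-1})$, so $\ell_lt_l^{-2}\le b(1/t_{l-1}-1/t_l)$. Both bounds telescope.
\end{IEEEproof}

Call an exploitation block \emph{good} if every allocation computed at its start is optimal, and \emph{bad} otherwise. The next lemma treats both reward models.

\begin{lemma}\label{lem:bad}
The $l$th exploitation block is bad with probability at most $2\kappa M^2Kt_l^{-2}$.
\end{lemma}
\begin{IEEEproof}
If all $M^2K$ estimates have error less than $\epsilon$, every estimated value has error less than $\Delta_{\min}/2$, and the block is good. It thus suffices to fix $i,k,n$ and a sign, and to show that $\Pr(\pm(\hat\mu-\mu)\ge\epsilon)\le\kappa t^{-2}$ at time $t=t_l$. Here and below we drop the indices $i,k,n$.

Write $X_s$ for the state of resource $k$ at time $s$, and $r=r^i_k(\cdot,n)$. Let $w_s\in\{0,1\}$ indicate that slot $s$ contributes a sample to $\hat\mu$. Put $\lambda=4$ in the i.i.d. model and $\lambda=\upsilon_{\min}$ in the Markovian model, and define
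\[
\theta=\pm\lambda\epsilon,\qquad\phi=\theta(r-\mu)-\frac{\theta^2}{2\lambda},\qquad
Z_u=\exp\sum_{s<u}w_s\phi(X_s).
\]
The number of samples before $t$ is at least $N_O(t)\ge L\log t$. Hence $\pm(\hat\mu-\mu)\ge\epsilon$ implies $Z_t\ge t^{\lambda\epsilon^2L/2}$, and by Markov's inequality
\begin{equation}\label{eq:markov}
\Pr(\pm(\hat\mu-\mu)\ge\epsilon)\le t^{-\lambda\epsilon^2L/2}\,\E Z_t .
\end{equation}

\emph{The i.i.d. model.} Hoeffding's lemma \cite{Hoeffding} states that $\E e^{\theta(Y-\E Y)}\le e^{\theta^2/8}$ for a random variable $Y\in[0,1]$. Since $w_s$ is $\F_{s-1}$-measurable, successive conditioning gives $\E Z_t\le1$.

\emph{The Markovian model.} Put $h(x)=\pi_x^{-1/2}$. Then $1\le h\le\kappa$ and $\|h\|^2=|S^k|$, and every function $g$ satisfies $|g|\le\|g\|\,h$ pointwise. Consider a block occupying the slots $u,\dots,v-1$. By (\ref{eq:meas}), its operators $A_s=e^{w_s\phi}P$ are $\F_{u-1}$-measurable. Each has norm at most one, by Lemma \ref{lem:contract} and $\|P\|\le1$. The Markov property gives
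\[
\E[Z_vh(X_v)\mid\F_u]=Z_u\,(A_u\cdots A_{v-1}h)(X_u)\le\sqrt{S_{\max}}\;Z_uh(X_u).
\]
Iterating over the at most $2\log_2t$ blocks before $t$, we get $\E Z_t\le\E[Z_th(X_t)]\le\kappa\,t^{\log_2S_{\max}}$.

In both models, (\ref{eq:L}) now makes the right side of (\ref{eq:markov}) at most $\kappa t^{-2}$.
\end{IEEEproof}

By Lemma \ref{lem:sched}(iii), over the infinite horizon,
\begin{equation}\label{eq:D}
\E[\text{number of bad blocks}]\le\frac{\kappa M^2K}{2},\qquad
\E[\text{their total length}]\le D:=\frac{2(a+b)}{t_1}\,\kappa M^2K .
\end{equation}

It remains to count the time spent settling. A \emph{settling slot} is a slot of a good block such that the load vector in the preceding slot was not $\bn^*$. Following \cite{TL}, define $O_B$ by
\[
\frac1{O_B}=\min_{0\le\boldsymbol m\le\bn^*}\Big(M-\sum_km_k\Big)!\;\prod_k\frac{(n^*_k/M)^{n^*_k-m_k}}{(n^*_k-m_k)!},
\]
where $\boldsymbol m$ ranges over integer vectors and $0^0=1$. Note that $1\le O_B\le M^M$.

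\begin{lemma}\label{lem:settle}
The expected number $V$ of settling slots up to $T$ is at most $O_B\min\{I,\,J+\kappa M^2K/2\}$.
\end{lemma}
\begin{IEEEproof}
Let $G_t$ indicate that slot $t$ is in a good block, and let $U_t$ indicate that its load vector is not $\bn^*$. Thus $G_1=0$ and $V=\sum_{t=2}^T\E[G_tU_{t-1}]$. Condition on the play up to slot $t-1$, which determines $G_t$, and suppose $G_t=1$. If $U_{t-1}=0$, nobody moves. Otherwise, the users who do not redraw form a load vector $\boldsymbol m\le\bn^*$, and the others complete it to $\bn^*$ with probability at least $1/O_B$. Hence $\E[G_tU_t]\le(1-1/O_B)\,\E[G_tU_{t-1}]$. Summing the inequality
\[
G_tU_{t-1}\le G_t(1-G_{t-1})+G_{t-1}U_{t-1}
\]
gives $V\le\E Q+(1-1/O_B)V$, where $Q=\sum_{t=2}^TG_t(1-G_{t-1})$. So $V\le O_B\E Q$. Every slot counted by $Q$ begins an exploitation block which either opens a stretch or follows a bad block. Now use (\ref{eq:D}).
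\end{IEEEproof}

These lemmas give the regret bound for DLOE.

\begin{theorem}\label{thm:dloe}
Suppose all users run DLOE with $L$ as in (\ref{eq:L}). In both reward models, for every $T\ge3$,
\[
R(T)\le M(1+C_{swc})\Big(T_O+D+O_B\min\{I,\,J+\kappa M^2K/2\}\Big)+MC_{cmp}I+M\CP .
\]
In particular,
\[
R(T)\le M\Big((1+C_{swc})cN'L+\frac{C_{cmp}}{\log b}\Big)\log T+O(\log\log T).
\]
\end{theorem}
\begin{IEEEproof}
Compare the users, on the same sample path, with the policy that holds $\bn^*$ from time $1$. By the holding bound, this policy earns at least $Tv^*-M\CP$ in expectation. Outside exploration blocks, bad blocks and settling slots, no user switches and the load vector is $\bn^*$. There the users earn exactly what the policy earns. In each remaining slot they lose at most $M$ in reward and pay at most $MC_{swc}$ for switching. The expected number of such slots is at most $T_O+D+V$. Finally, each user computes $I$ times. Apply Lemmas \ref{lem:settle} and \ref{lem:sched}(i).
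\end{IEEEproof}

\section{The algorithm for user-specific rewards}\label{sec:dlc}

\subsection{Definition of DLC}

DLC follows the same schedule, but its estimates use exploration slots only. At time $t_l$ the users exchange their estimates. One of them computes an allocation of largest estimated value, breaking ties by a fixed rule, and announces it. All users hold this allocation throughout the block. As in the theorems of \cite{TL}, we omit the one-off cost of agreeing on the schedule.

\subsection{Analysis of the regret of DLC}

Lemmas \ref{lem:sched} and \ref{lem:bad} used only the schedule, property (\ref{eq:meas}), and the fact that each estimate contains at least $N_O$ samples. They therefore hold for DLC, and so does (\ref{eq:D}).

\begin{theorem}\label{thm:dlc}
Suppose all users run DLC with $L$ as in (\ref{eq:L}). In both reward models, for every $T\ge3$,
\[
R(T)\le M(1+C_{swc})T_O+MD+M(C_{com}+C_{cmp}+C_{swc})I+M\CP(J+1).
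\]
In particular, $R(T)=O(\log T)$.
\end{theorem}
\begin{IEEEproof}
The estimates, and hence the announced allocation, are constant during a stretch. Cut $\{1,\dots,T\}$ at the start of every stretch, which gives $J+1$ intervals. On an interval whose stretch uses an optimal allocation, let the comparison policy hold that allocation. On every other interval, let it hold a fixed optimal allocation. By the holding bound, it earns at least $Tv^*-M\CP(J+1)$ in expectation.

The users match this policy in good blocks and lose at most $M$ in every other slot. The expected loss is at most $M(T_O+D)$. They communicate and compute only at the times $t_l$, and they switch only at those times or in exploration slots.
\end{IEEEproof}

If ties are broken arbitrarily, cutting at every $t_l$ gives the same bound with $I$ in place of $J$.

\section{Examples}\label{sec:ex}

In this section we justify the corrections listed in the introduction. There is one user and there are two resources, so $N'=2$, and the user holds a single resource throughout each exploitation block. All costs are zero, and the examples apply to both algorithms. Unless stated otherwise, $a=2$ and $b=c=4$. Then $t_l=\Theta(4^l)$ by Lemma \ref{lem:sched}(i).

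\subsection{The block parameters}

Let the two rewards be the constants $1$ and $1/4$. Then $\epsilon=3/8$, so $L=8$ is admissible, and Theorems 1 and 3 of \cite{TL} assert that $R(t_l)\le18\log t_l+O(1)$. In fact $R(t_l)=\frac34N_O(t_l)$. For infinitely many $l$ there is exploration between $t_{l-1}$ and $t_l$. For these $l$ we have $N_O(t_l)\ge4N_O(t_{l-1})\ge32\log t_{l-1}$, so $R(t_l)\ge24\log t_l-O(1)$. Thus the factor $c$ cannot be dropped.

Next, take any i.i.d. instance in which the first exploitation block is bad with probability $q>0$. This probability does not depend on $a$, and $R(t_2)\ge qa\Delta_{\min}$. The bound of \cite{TL} at $t_2$ is $O(\log a)$ as $a\to\infty$, so a term such as $D$ is needed.

\subsection{The Markovian condition}

Theorems 2 and 4 of \cite{TL} assume only that
\begin{equation}\label{eq:old}
L\ge\max\Big\{\frac1{\epsilon^2},\ \frac{50S_{\max}^2r_{\Sigma,\max}^2}{(3-2\sqrt2)\upsilon_{\min}}\Big\}.
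\end{equation}
We read $r_{\Sigma,\max}$ as the largest sum of a resource's rewards over its states, which is the corresponding constant in \cite{LLZ}. For every $\eta\in(0,1)$ we construct an instance that satisfies (\ref{eq:old}) and has $R(t_l)=\Omega(t_l^{1-\eta})$.

Fix a small $\delta>0$. Resource 1 has states $0$ and $1$, with rewards $1/2$ and $1$, and starts in state $0$. At each step it keeps its state with probability $1-\delta^2$, and otherwise redraws it from $\pi=(1-\delta,\delta)$. Resource 2 has two equally likely i.i.d. states, both paying $1/2+\delta/4$. Resource 1 is then optimal, and
\[
\Delta_{\min}=\delta/4,\qquad\epsilon=\delta/8,\qquad\upsilon_{\min}=1-(1-\delta^2)^2\ge\delta^2,\qquad S_{\max}=2,\qquad r_{\Sigma,\max}\le2 .
\]
So $L=5000/\delta^2$ satisfies (\ref{eq:old}).

Let $B_l$ be the event that every exploration sample of resource 1 before $t_l$ finds it in state $0$. There are at most $4L\log t_l+1$ such samples, in $O(\log\log t_l)$ runs of consecutive slots. The transition matrix $P$ of resource 1 has $P(0,0)=1-\delta^3$, and $P^m(0,0)\ge1-\delta$ for every $m$. Since $L\delta^3=5000\delta$,
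\[
\Pr(B_l)\ge(1-\delta)^{O(\log\log t_l)}(1-\delta^3)^{4L\log t_l+1}\ge t_l^{-\eta}
\]
when $\delta$ is small enough and $l$ is large. On $B_l$, by induction over blocks, the estimate of resource 1 stays at $1/2$ and the first $l$ exploitation blocks are all spent on resource 2. Apply the holding bound to each exploitation block, and bound the regret of every other slot below by $-1$. This gives
\[
R(t_{l+1})\ge\Delta_{\min}\,\ell_l\,t_l^{-\eta}-O(\log t_l)=\Omega(t_{l+1}^{1-\eta}).
\]

\section{Discussion}\label{sec:diss}

\subsection{Recovering the original bounds}

The shorter proof loses nothing in the remaining constants of \cite{TL}. Let $\beta=\sum_{t\ge1}t^{-2}$ and $\CP'=\CP(3+\log_2(1+\CP))$.

\begin{corollary}
Assume (\ref{eq:L}) and $2(a+b)\le t_1$. The latter always holds for $a=2$, $b=4$. Then for every $T\ge3$, DLOE satisfies
\begin{align*}
R(T)\le{}&M(1+C_{swc})N'(cL\log T+1)+M(C_{cmp}+C_{swc}O_B)I\\
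&+\kappa M^3K\big[(1+C_{swc})(\log T+1)+\beta(O_B+\CP)\big],
\end{align*}
and DLC satisfies
\begin{align*}
R(T)\le{}&M(1+C_{swc})N'(cL\log T+1)+M(C_{com}+C_{cmp}+C_{swc})I\\
&+\kappa M^3K\big[\log T+1+\beta\CP'\big].
\end{align*}
\end{corollary}
\begin{IEEEproof}
Since $\epsilon\le1/2$, we have $L\ge4$ and $t_1>N'L\log t_1\ge8\log t_1$. With $t_1\ge3$ this forces $t_1>12$, which proves the claim about $a=2$, $b=4$.

The hypothesis gives $D\le\kappa M^2K$. From $\log_2z\le z$ we get $y\log_2\log T\le y\log_2y+\log T$ for $y>0$. Also $2+\log_2O_B\le2+M\log_2M\le M^2K$. By Lemma \ref{lem:sched}(i), therefore,
\[
O_BJ\le M^2KO_B+\log T,\qquad\CP(J+1)\le\CP'+\log T .
\]
Substitute into Theorems \ref{thm:dloe} and \ref{thm:dlc}, and use $\beta>3/2$. In Theorem \ref{thm:dloe}, bound the minimum by $I$ where it multiplies $C_{swc}$, and by its other entry elsewhere.
\end{IEEEproof}

These are the bounds of \cite[Theorems 1--4]{TL} with the corrected exploration term. There the count $I$ is written as $\log_b(\frac{b-1}{a}(T-N'))$, which agrees with Lemma \ref{lem:sched}(i) up to an additive constant. The transient constant there is an unspecified function of the transition matrices, as $\CP$ and $\CP'$ are. In the Markovian model our $\kappa$ replaces a factor larger than $S_{\max}/\pi_{\min}$.

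\subsection{The size of the exploration constant}

Suppose that each function $r^i_k(\cdot,n)$ takes values in an interval of length $\rho$. Rescaling $r$ in the proof of Lemma \ref{lem:bad} shows that Theorems \ref{thm:dloe} and \ref{thm:dlc} still hold when the thresholds in (\ref{eq:L}) are multiplied by $\rho^2$. One may take $\rho\le r_{\Sigma,\max}$. Hence the two theorems also hold under (\ref{eq:old}) with the maximum replaced by the product.

\section{Conclusion}\label{sec:conc}

We proved logarithmic regret for DLOE and DLC, in both reward models and with all costs, from one exponential moment bound and a count of slots. The algorithms and the i.i.d. hypothesis are those of \cite{TL}. Each of our three corrections to the statements is supported by a counterexample.

\end{document}
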